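# Sharp precision thresholds for Barzilai–Borwein-type gradient methods

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how much arithmetic precision Barzilai–Borwein-type methods need on strictly convex quadratics when the gradient is updated recursively. Let $\kappa$ be the condition number and $u$ the relative size of the errors in one update. For steepest descent step sizes delayed by at most $m$ iterations and unbiased errors, we prove linear convergence in mean square whenever $u\kappa^{m+1/2}$ is below a constant depending only on $m$. For minimal gradient step sizes the exponent is $m$. The same exponents suffice for arbitrary errors, with a constant that also depends on the dimension. Both exponents are sharp in this error model. In particular, the threshold is $u\asymp\kappa^{-3/2}$ for the long Barzilai–Borwein step and $u\asymp\kappa^{-1}$ for the short one. Near the solution, the two step sizes of Oviedo, Dalmau and Herrera are separated in the same way.

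**KEYWORDS**

Gradient methods, convex quadratic optimization, steplength selection, rounding errors, stochastic rounding.

## 1. Introduction.

This paper is concerned with the numerical solution of

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^\top Ax-x^\top b, \tag{1}$$

where $A$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. We write $\kappa=\lambda_n/\lambda_1$ and $x^*=A^{-1}b$.

Barzilai and Borwein [1] proposed two step sizes, which amount to using the steepest descent step or the minimal gradient step one iteration late. Raydan [2] proved convergence for (1), and Dai and Liao [3] proved that it is R-linear. Li and Sun [4] improved the rate, and Yang and Yuan [5] found the sharp worst-case asymptotic rate. Friedlander et al. [6] showed that any bounded delay preserves convergence. Other authors combine the two step sizes, by switching [7, 8] or, as Oviedo, Dalmau and Herrera do [9], by averaging with weights that depend on the size of the last step.

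These convergence results assume exact arithmetic. The methods, however, are strongly nonmonotone and sensitive to perturbations [10, 11]. Moreover, the algorithm of [9] updates the gradient recursively, so an error committed while the gradient is large remains after the gradient has decreased. Finite precision theories exist for descent methods [12] and for conjugate gradients [13]. To our knowledge there is none for delayed step sizes.

Our main contribution is to find the precision at which convergence is lost. Table 1 lists the results for unbiased errors of level $u$, as defined in Section 3.

**Table 1.** Sufficient conditions for convergence of the updated gradient under unbiased errors. The constants $c$ and $C$ depend only on the delay. The last column holds for large $\kappa$.

| Step size | Sufficient condition | With $C$ in place of $c$ |
|---|---|---|
| BB1 (long) | $u\kappa^{3/2}\le c$ | can diverge |
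| BB2 (short) | $u\kappa\le c$ | can diverge |
| Steepest descent step, delay $m\ge1$ | $u\kappa^{m+1/2}\le c$ | can diverge |
| Minimal gradient step, delay $m\ge 1$ | $u\kappa^{m}\le c$ | can diverge |
| ODH2 | $u\kappa^{3/2}\le c$ | the solution can be unstable |
| ODH1 | $u\kappa\le c$ (near $x^*$, with high probability) | |
| ABB and ABB$_{\min1}$, threshold at least $0.8$ | $u\kappa\le c$ | |

Thus BB1 needs one and a half times as many digits as BB2, and each further unit of delay costs $\log_2\kappa$ bits. The convergence theorems apply to floating point arithmetic with stochastic rounding. The first five rows also hold for rounding to nearest, with a constant depending on the dimension. The divergence results are proved in the error model and, over any finite horizon in large dimension, in the classical model of independent relative errors. They are not proved for a particular hardware rounding.

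Section 2 reviews the step sizes and Section 3 describes the errors. Convergence is analyzed in Section 4 and divergence in Section 5. Section 6 contains the conclusions.

## 2. The Barzilai and Borwein Method and Its Variants.

A gradient method sets $x_{k+1}=x_k+s_k$, where $s_k=-g_k/\alpha_k$ and $g_k$ is the gradient. We put $y_k=As_k$ and

$$R_\rho(g)=\frac{g^\top A^{\rho+1}g}{g^\top A^\rho g},\qquad \rho\in\{0,1\}, \tag{2}$$

so that $\lambda_1\le R_0(g)\le R_1(g)\le\lambda_n$. The Barzilai–Borwein choices are

$$\alpha_{k+1}^{BB1}=\frac{s_k^\top y_k}{s_k^\top s_k}=R_0(g_k),\qquad \alpha_{k+1}^{BB2}=\frac{y_k^\top y_k}{s_k^\top y_k}=R_1(g_k).$$

The methods with retards [6] may evaluate $R_\rho$ at any of the $m$ previous gradients. A basic example is the constant delay

$$\alpha_k=R_\rho\big(g_{\max\{0,k-m\}}\big). \tag{3}$$

The two step sizes of [9], with parameter $\theta>0$, can be written as

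$$\alpha_{k+1}^{ODH1}=\frac{\theta R_1(g_k)+\|s_k\|^2R_0(g_k)}{\theta+\|s_k\|^2},\qquad \frac1{\alpha_{k+1}^{ODH2}}=\frac{\theta/R_0(g_k)+\|y_k\|^2/R_1(g_k)}{\theta+\|y_k\|^2}. \tag{4}$$

The adaptive rules ABB [7] and ABB$_{\min1}$ [8] take $\alpha^{BB1}$ when $\alpha^{BB1}/\alpha^{BB2}$ reaches a given threshold. Otherwise they take $\alpha^{BB2}$ and the largest recent value of $\alpha^{BB2}$, respectively.

We start BB2, ODH1 and the rules with $\rho=1$ from $\alpha_0=R_1(g_0)$, and the other rules from $\alpha_0=R_0(g_0)$. The next definition covers all of them and leaves room for rounding errors.

**Definition 2.1.** Let $m\ge1$, $\rho\in\{0,1\}$ and $\tau=2^{-m-6}$. The step sizes are *of type* $(m,\rho)$ if, for every $k$,

$$\frac1{1+\tau}\ \min_{\max\{0,k-m\}\le\nu\le k}R_\rho(g_\nu)\le\alpha_k\le2\lambda_n. \tag{5}$$

We then put $p=2m+1-\rho$.

BB1, ODH1, ODH2, ABB and ABB$_{\min1}$ are of type $(1,0)$, with $p=3$. So is any rule that switches between ODH1 and ODH2. BB2 is of type $(1,1)$, with $p=2$, and the methods with retards are of type $(m,\rho)$.

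From now on, $c$ and $C$ denote positive constants that depend only on $m$.

## 3. The Method in Finite Precision.

We study the following form of the algorithm of [9]. The value $\alpha_0$ is computed beforehand, with its own matrix-vector product.

**Algorithm 1** Gradient method with recursively updated gradient

**Require:** $A$, $b$, $x_0$, $g_0=Ax_0-b$, $\alpha_0$, $k=0$.

1. **while** $g_k\ne0$ **do**
2. $\quad s=-g_k/\alpha_k$, $\ y=-(Ag_k)/\alpha_k$,
3. $\quad x_{k+1}=x_k+s$, $\ g_{k+1}=g_k+y$,
4. $\quad$compute $\alpha_{k+1}$ from current and earlier values of $s^\top s$, $s^\top y$, $y^\top y$,
5. $\quad k=k+1$,
6. **end while**

Henceforth $x_k$, $g_k$ and $\alpha_k$ are the stored quantities, while $s_k=-g_k/\alpha_k$ and $y_k=As_k$ are exact. After termination we set $g_k=0$ and $\alpha_k=R_\rho(0)=\lambda_n$.

The errors have *level* $u$ if

$$g_{k+1}=\bar g_{k+1}+\eta_k,\qquad \bar g_{k+1}=g_k+As_k,\qquad \|\eta_k\|\le u\lambda_n\|s_k\|, \tag{6}$$

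$$x_{k+1}=x_k+s_k+\xi_k,\qquad \|\xi_k\|\le u(\|x_k\|+\|s_k\|). \tag{7}$$

They are *unbiased* if $\eta_k$ and $\xi_k$ have mean zero given the history up to and including $x_k$, $g_k$ and $\alpha_k$. No independence is required.

**Proposition 3.1.** *Suppose that each arithmetic operation has relative error at most $\epsilon_M$, with no overflow or underflow. Put $u=10n^{3/2}\epsilon_M$ and assume $u\kappa\le c$. Then Algorithm 1, with any rule of Section 2, satisfies (6) and (7). The selected formula for $\alpha_k$ is evaluated with relative error $O(u\kappa)$, so the step sizes have the type listed above. With stochastic rounding the errors are unbiased.*

**Proof.** Assume inductively that $0<\alpha_k\le2\lambda_n$. The computed product $Ag_k$ has error at most $2n^{3/2}\epsilon_M\lambda_n\|g_k\|$; see [14, Chapter 3]. Adding the errors of one division and one addition, and using $\|g_k\|\le2\lambda_n\|s_k\|$, gives (6). Inequality (7) is immediate.

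Since $\|y_k\|\ge\lambda_1\|s_k\|$ and $s_k^\top y_k\ge\lambda_1\|s_k\|^2$, the three inner products have relative errors $O(u\kappa)$. The step size formulas use only sums, products and quotients of positive numbers, so their relative errors are also $O(u\kappa)$. This gives (5) and completes the induction.

Under stochastic rounding, the conditional mean of each operation is its exact result [15]. Lines 2 and 3 use only sums, and products or quotients by numbers known at the start of the iteration. Hence $\eta_k$ and $\xi_k$ have conditional mean zero. □

## 4. Convergence Analysis.

Conditions (5)–(7) are invariant under scaling of $f$ and orthogonal changes of variables. In the proofs of this section we therefore take $A$ diagonal and $\lambda_1=1$.

Let $\lambda$ be the vector of eigenvalues. Operations on vectors are entrywise, and $[v]$ is the sum of the entries of $v$. Put

$$z_k=\lambda/\alpha_k,\qquad \omega_k=\lambda^{-p}g_k^2,\qquad \bar\omega_{k+1}=(1-z_k)^2\omega_k,$$

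$$N_k=[\omega_k],\qquad D_k=[(z_k+z_k^2)\omega_k].$$

A norm defined by a negative power of $A$ was used by Raydan and Svaiter [16] for the Cauchy–Barzilai–Borwein method. From (5) and (6),

$$\frac1{2\kappa}\le z_k\le2\lambda,\qquad \|s_k\|^2\le\kappa^{p-2}D_k,\qquad \|\eta_k\|^2\le u^2\kappa^pD_k. \tag{8}$$

Let $\nu(k)$ be the largest index attaining the minimum in (5). The function $\nu$ is nondecreasing. Indeed, if $\nu(k+1)<\nu(k)$, both indices would lie in both windows, and $\nu(k)$ would be a larger minimizer for step $k+1$.

Finally, let $\beta=2^{-m-2}$ and $q=1+\beta/(8\kappa)$. In the following inequality the errors enter linearly through a single term, whose coefficient is known before the error is made.

**Lemma 4.1.** *Suppose that (5) holds for $k<K$ and that $g_{k+1}=\bar g_{k+1}+\eta_k$ with arbitrary vectors $\eta_k$. Then*

$$q^KN_K+\frac\beta4\sum_{j<K}q^{j+1}D_j\le N_0+\sum_{j<K}q^{j+1}\Big(2\bar g_{j+1}^\top A^{-p}\eta_j+C\|\eta_j\|^2\Big). \tag{9}$$

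**Proof.** For $z>0$ define

$$\varphi(z)=z^2+(1-z)_+^2,\qquad H(z)=\varphi(z)-(1-z)^2=z^2-(z-1)_+^2.$$

Then $0\le H\le\varphi$, $\ \frac12\le\varphi\le\max\{1,z^2\}$, and $\varphi(z)/z^2$ is nonincreasing. Since $1-\varphi=2z(1-z)+(z-1)_+^2$, we also have

$$1-\varphi+2\beta H\ge(2-\beta)z(1-z)+\beta(z+z^2). \tag{10}$$

Write $\varphi_j=\varphi(z_j)$ and $H_j=H(z_j)$. Within this proof set $\nu(K)=K$. Define

$$\gamma_{l,j}=\omega_lH_l\prod_{l<i<j}\varphi_i,\qquad W_j=\omega_j+\sum_{\nu(j)\le l<j}\gamma_{l,j},\qquad X_j=[(z_j+z_j^2)W_j].$$

Thus $W_0=\omega_0$, $W_K=\omega_K$ and $X_j\ge D_j$.

*Step 1: a balance identity.* By construction, $\varphi_jW_j=\bar\omega_{j+1}+\sum_{\nu(j)\le l\le j}\gamma_{l,j+1}$. Therefore

$$[W_{j+1}]-[W_j]+\Gamma_j+[(1-\varphi_j)W_j]=[\omega_{j+1}-\bar\omega_{j+1}], \tag{11}$$

where $\Gamma_j=\sum_{\nu(j)\le l<\nu(j+1)}[\gamma_{l,j+1}]$.

Since $H\le\varphi$, we have $H_jW_j\le\sum_{\nu(j)\le l\le j}\gamma_{l,j+1}$. For fixed $l$, the indices $j<K$ with $\nu(j)\le l\le j$ form an interval $l\le j\le j_l$, where $j_l\le l+m$. The term $[\gamma_{l,j_l+1}]$ occurs in $\Gamma_{j_l}$, and $\gamma_{l,j+1}\le2^{j_l-j}\gamma_{l,j_l+1}$ because $\varphi\ge\frac12$. It follows that

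$$2\beta\sum_{j<K}q^{j+1}[H_jW_j]\le\sum_{j<K}q^{j+1}\Gamma_j.$$

Multiply (11) by $q^{j+1}$ and sum. By (8), $(q-1)[W_j]\le\frac\beta4X_j$. Using (10), we obtain

$$q^KN_K+\sum_{j<K}q^{j+1}\Big(\tfrac{3\beta}4X_j+(2-\beta)[z_j(1-z_j)W_j]\Big)\le N_0+\sum_{j<K}q^{j+1}[\omega_{j+1}-\bar\omega_{j+1}]. \tag{12}$$

*Step 2: the step size condition.* Fix $j<K$, let $\nu=\nu(j)$, and put $U=\omega_\nu\varphi_\nu\cdots\varphi_{j-1}$. Then $z_jU=\lambda^\rho g_\nu^2F(\lambda)$, where

$$F(t)=\alpha_j^{-1}t^{-2m}\prod_{\nu\le l<j}\varphi(t/\alpha_l).$$

The product has at most $m$ factors, so $F$ is positive and nonincreasing. With $t_*=(1+\tau)\alpha_j$, we have $(F(\lambda)-F(t_*))(1+\tau-z_j)\ge0$. Hence, by (5),

$$[z_j(1+\tau-z_j)U]\ge F(t_*)\,[\lambda^\rho g_\nu^2(1+\tau-z_j)]\ge0. \tag{13}$$

*Step 3: comparison of $U$ and $W_j$.* Let $Y_l=\omega_l+\sum_{\nu\le i<l}\gamma_{i,l}$, so that $Y_\nu=\omega_\nu$ and $Y_j=W_j$. The vectors $Y_{l+1}$ and $\varphi_lY_l$ are obtained by adding the same nonnegative vector to $\omega_{l+1}$ and $\bar\omega_{l+1}$. Thus $|\sqrt{Y_{l+1}}-\sqrt{\varphi_lY_l}|\le\lambda^{-p/2}|\eta_l|$. By induction,

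$$|\sqrt{W_j}-\sqrt U|\le\zeta:=\sum_{\nu\le l<j}\lambda^{-p/2}|\eta_l|\prod_{l<i<j}\sqrt{\varphi_i}.$$

Consequently $|W_j-U|\le\tau W_j+2\zeta^2/\tau$.

Each product in $\zeta$ has at most $m-1$ factors. Since $\varphi_i\le4\lambda^2$, $z_j+z_j^2\le6\lambda^2$ and $p\ge2m$, we get

$$[(z_j+z_j^2)\zeta^2]\le C\sum_{\nu\le l<j}\|\eta_l\|^2.$$

Together with (13) and $|z(1+\tau-z)|\le2(z+z^2)$, this yields

$$[z_j(1-z_j)W_j]\ge-3\tau X_j-C\sum_{\nu\le l<j}\|\eta_l\|^2.$$

Insert this in (12). We have $6\tau\le\beta/2$, each $\eta_l$ occurs for at most $m$ values of $j$, and $q\le2$. Finally, $[\omega_{j+1}-\bar\omega_{j+1}]\le2\bar g_{j+1}^\top A^{-p}\eta_j+\|\eta_j\|^2$. This proves (9). □

**Theorem 4.2.** *Let the step sizes be of type $(m,\rho)$ and the errors of level $u$.*

*(a) If the errors are unbiased and $u\kappa^{p/2}\le c$, then $g_k\to0$ almost surely and*

$$\mathbb E\|g_k\|^2\le\kappa^pq^{-k}\|g_0\|^2\qquad\text{for all }k.$$

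*(b) If the errors are arbitrary and $u\kappa^{(p+1)/2}\le c$, the same bound holds without the expectation.*

**Proof.** In case (a), the linear terms of (9) have mean zero. By (8), the quadratic terms are absorbed by half of the sum on the left. Hence

$$q^K\,\mathbb EN_K+\frac\beta8\sum_{j<K}\mathbb ED_j\le N_0. \tag{14}$$

The bound follows from $N_k\le\|g_k\|^2\le\kappa^pN_k$. It is summable in $k$, which gives almost sure convergence.

In case (b), note that $\|A^{-p}\bar g_{j+1}\|^2\le4N_j$, $\ N_j/\alpha_j\le D_j$ and $\|g_j\|^2/\alpha_j\le\kappa^{p-1}D_j$. Therefore $|\bar g_{j+1}^\top A^{-p}\eta_j|\le2u\kappa^{(p+1)/2}D_j$, and the linear terms are absorbed as well. □

The updated gradient differs from the true residual. We estimate the gap in the manner of Greenbaum [17].

**Corollary 4.3.** *In case (a) of Theorem 4.2, let $x_0=0$ and $K\le u^{-2}$. Then*

$$\big(\mathbb E\|Ax_K-b-g_K\|^2\big)^{1/2}\le Cu\sqrt K\,\kappa^{p/2-1}\|A\|\,\|x^*\|.$$

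**Proof.** Put $S^2=\kappa^{p-2}\|x^*\|^2$. Since $N_0\le\|x^*\|^2$, (8) and (14) give $\mathbb E\|A^{-1}g_k\|^2\le S^2$ and $\sum_k\mathbb E\|s_k\|^2\le CS^2$.

The sequence $e_k=x_k-x^*-A^{-1}g_k$ is a martingale with $e_0=0$ and increments $\xi_k-A^{-1}\eta_k$. Since $u\kappa\le1$, it follows that

$$\mathbb E\|x_k\|^2\le CS^2+Cu^2\sum_{j<k}\mathbb E\|x_j\|^2.$$

Gronwall's inequality gives $\mathbb E\|x_k\|^2\le CS^2$ for $k\le u^{-2}$. Thus $\mathbb E\|Ae_K\|^2=\sum_{k<K}\mathbb E\|A\xi_k-\eta_k\|^2\le Cu^2\kappa^2KS^2$. □

For BB2 this bound contains no power of $\kappa$.

We next remove the extra factor $\kappa^{1/2}$ in Theorem 4.2(b), at the price of a constant that depends on the spectrum. Let $J\le n$ be the number of intervals $[(6/5)^i\lambda_1,(6/5)^{i+1}\lambda_1)$, $i\ge0$, that contain an eigenvalue. The proof is an induction over the spectrum, as in [2, 4], applied here to the length of the path.

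**Theorem 4.4.** *Let the step sizes be of type $(m,\rho)$, and let the errors be arbitrary of level $u$. If $u\kappa^{p/2}\le c^J$, then $\|g_k\|\le C^J\kappa^{p/2}q^{-k}\|g_0\|$ for all $k$.*

**Proof.** Fix $K$. Write $\langle a\rangle=\sum_{j<K}q^ja_j$ and $\mathcal E=\|g_0\|+\langle\|\eta\|\rangle$. The symbol $O_j$ denotes a term bounded by $C\sum_{l=j-2m}^j\|\eta_l\|$, where $\eta_l=0$ for $l<0$. Then $\langle O\rangle\le C\mathcal E$.

Consider one of the $J$ intervals, with left endpoint $\Lambda$ and spectral projector $P$. In this proof $z_j=\Lambda/\alpha_j$ is a scalar. Put

$$v_j=\Lambda^{-p/2}\|Pg_j\|,\qquad \hat v_j=v_{\nu(j)}\prod_{\nu(j)\le l<j}(1+2z_l).$$

We have

$$|v_{j+1}-v_j|\le2z_jv_j+\Lambda^{-p/2}\|\eta_j\|. \tag{15}$$

Since $1+2z_l\le5\Lambda$, $\ m\le p/2$ and $\nu$ is nondecreasing, iterating (15) gives

$$z_jv_j\le z_j\hat v_j+O_j,\qquad \hat v_{j+1}\le(1+2z_j)\hat v_j+O_j. \tag{16}$$

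Call step $j$ *long* if $z_j>3/2$. Let $S=\langle z\hat v\rangle$, and let $B$ be the part of this sum that comes from long steps.

*Step 1: $S\le C(B+\mathcal E)$.* If step $j$ is not long, then $v_{j+1}\le(1-z_j/8)v_j+\|\eta_j\|$. Use (15) and (16) for the long steps, multiply by $q^{j+1}$ and sum. Since $q-1\le z_j/16$, we obtain $\langle zv\rangle\le C(B+\mathcal E)$.

Now let $j$ be a step that is not long. If some step $l\in[\nu(j),j)$ is long, take the last such step. Then (16) gives $z_j\hat v_j\le Cz_l\hat v_l+O_j$. If there is none, then $\hat v_j\le4^mv_{\nu(j)}$, and (15) gives $z_j\hat v_j\le C\sum_{l=\nu(j)}^jz_lv_l+O_j$. Summing these bounds proves the claim.

*Step 2: the long steps.* Let $j$ be long and $\nu=\nu(j)$. By (5),

$$\big[\lambda^\rho g_\nu^2(\lambda/\alpha_j-1-\tau)\big]\le0.$$

On the present interval the last factor is at least $z_j/4$. It is always at least $-2$, and it is negative only on lower intervals with $z_j'\le2$. Here a prime marks the quantities of a lower interval. Taking square roots and using $p+\rho=2m+1$, we get

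$$z_j^{1/2}\Lambda^{m+1/2}v_\nu\le C\sum(\Lambda')^{m+1/2}v_\nu',$$

where the sum runs over those lower intervals. Multiplication by $\alpha_j^{-1/2}$ gives $z_j\Lambda^mv_\nu\le C\sum(\Lambda')^mv'_\nu$. Therefore

$$z_j\hat v_j\le C\sum\chi\,\hat v_j',\qquad \chi=\Big(\frac{\Lambda'}\Lambda\Big)^m\prod_{\nu\le l<j}\frac{1+2z_l}{1+2z_l'}.$$

Now $\Lambda'/\Lambda\le\min\{1,z'_j\}$, and

$$\frac{\Lambda'}\Lambda\cdot\frac{1+2z_l}{1+2z'_l}=\frac{\Lambda'/\Lambda+2z_l'}{1+2z_l'}\le\min\{1,z_j'+2z_l'\}.$$

Hence $\chi\le z_j'+2\min\{1,z'_\nu\}$. By (16), $\hat v_j'\le\hat v'_\nu+2\sum_{\nu\le l<j}z'_l\hat v_l'+O_j$. So

$$\chi\hat v_j'\le C\sum_{l=\nu}^jz_l'\hat v'_l+O_j.$$

Summing over $j$ gives $B\le C\sum(S'+\mathcal E)$, with the sum taken over all lower intervals.

*Step 3: conclusion.* Induction over the intervals gives $S\le C^J\mathcal E$ for each of them. Hence $\langle\|s\|\rangle\le C^J\kappa^{p/2-1}\mathcal E$. By (6) and the hypothesis, $\langle\|\eta\|\rangle\le\mathcal E/2$, so $\mathcal E\le2\|g_0\|$. Since $\|g_k\|\le2\kappa\|s_k\|$ and $K$ is arbitrary, the theorem follows. □

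### 4.1. Two Variants with a Smaller Precision Requirement.

ODH1 and the adaptive rules all make use of the long step. Under the conditions below they nevertheless tolerate errors of the same order as BB2.

**Theorem 4.5.** *Consider ODH1, with step sizes evaluated to relative accuracy $\tau/3$, where $\tau=2^{-7}$. Let the errors be unbiased with $u\kappa\le c$. Then $g_k\to0$ with probability at least $1-C\|A^{-1}g_0\|^2/\theta$.*

**Proof.** Let $T$ be the first index with $\|s_T\|^2>\tau\theta/3$. By (4), $\alpha^{ODH1}_{k+1}\ge R_1(g_k)/(1+\tau/3)$ for $k<T$. Thus (5) holds with $(m,\rho)=(1,1)$ for all $k\le T$. In this case $p=2$, $N_0=\|A^{-1}g_0\|^2$ and $D_j\ge\|s_j\|^2$.

Apply Lemma 4.1 with horizon $K'=\min\{K,T+1\}$. The event $\{j\le T\}$ is determined before $\eta_j$, so the linear terms still have mean zero. As in (14),

$$\mathbb E\Big(q^{K'}N_{K'}+\frac\beta8\sum_{j<K'}\|s_j\|^2\Big)\le N_0.$$

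Markov's inequality gives $\mathbb P(T<\infty)\le24N_0/(\beta\tau\theta)$. The same bound shows that $\sum_KN_K$ is almost surely finite on $\{T=\infty\}$. □

**Theorem 4.6.** *Let the errors be unbiased with $u\kappa\le c$, and let $\lambda_1/2\le\alpha_k\le2\lambda_n$. Suppose that each $\alpha_{k+1}$ is within relative error $c$ of a number $\alpha$ satisfying*

$$\alpha\ge R_1(g_k)\qquad\text{or}\qquad\alpha=R_0(g_k)\ge\tfrac34R_1(g_k).$$

*Then $\mathbb E\|g_k\|^2\le C\kappa^2(1-c/\kappa)^k\|g_0\|^2$.*

By Proposition 3.1, this covers ABB and ABB$_{\min1}$ with threshold at least $0.8$, under stochastic rounding.

**Proof.** Take $p=2$. Let $\psi(z)=1-\frac32z+z^2\ge\frac7{16}$ and $V_k=[\psi(z_k)\omega_k]$. Put $w=\lambda/\alpha$, $r=\alpha/\alpha_k$ and $M_i=[w^i\omega_k]$. Expanding, we find

$$\Delta:=V_k-[\psi(w)\bar\omega_{k+1}]=\tfrac32M_1-M_2+r\big(\tfrac12M_1-3M_2+2M_3\big)+r^2\big(\tfrac32M_3-M_4\big).$$

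Here $M_2/M_1\le M_3/M_2=R_0(g_k)/\alpha\le1$ and $M_4/M_3=R_1(g_k)/\alpha\le\frac43$. By homogeneity let $M_1=1$, and put $a=\sqrt{M_3}\le1$ and $v=ra$. The Cauchy–Schwarz inequality gives $M_2\le a$.

In the first case of the hypothesis $M_4\le M_3$, so

$$\Delta\ge\tfrac32-a-\Big(3-2a-\frac1{2a}\Big)v+\tfrac12v^2.$$

This is at least $0.8-v+0.5v^2$ if $a\le0.7$, and at least $0.5-0.9v+0.5v^2$ if $a\ge0.7$. In the second case $M_2=M_3$, and $\Delta\ge\frac12-\frac12v+\frac16v^2$.

All three quadratics have negative discriminant. Hence

$$\Delta\ge c(M_1+r^2M_3)\ge c'[(1+z_k^2)(w+w^2)\omega_k].$$

Replacing $w$ by $z_{k+1}$ changes $\Delta$ by a small multiple of the last bracket. Therefore

$$[\psi(z_{k+1})\bar\omega_{k+1}]\le V_k-c\,[(z_{k+1}+z_{k+1}^2)\bar\omega_{k+1}].$$

Now use $|\psi(z)-1|\le\frac32(z+z^2)$, the bound $z_{k+1}+z_{k+1}^2\le6\lambda^2$, and $|\omega_{k+1}-\bar\omega_{k+1}|\le\varepsilon\bar\omega_{k+1}+2\lambda^{-2}\eta_k^2/\varepsilon$ with a small fixed $\varepsilon$. For some constant $c_1>0$ we obtain

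$$V_{k+1}+c_1D_{k+1}\le V_k+2\bar g_{k+1}^\top A^{-2}\eta_k+C\|\eta_k\|^2.$$

By (8), the last term is at most $c_1D_k/2$, and $V_k\le2\kappa D_k$. So $\mathbb E(V_k+c_1D_k)$ contracts by a factor $1-c/\kappa$ at each step. Its initial value is at most $C\|g_0\|^2$, and $\|g_k\|^2\le C\kappa^2V_k$. □

## 5. Divergence Analysis.

We now show that the exponent $p/2$ cannot be lowered. The mechanism has three parts:

- An error places a small component in the direction of the largest eigenvalue.
- The delayed long steps multiply that component by about $\kappa^p$.
- The error made at this peak returns more to the small eigenvalues than the long steps removed.

Fix $m$ and $\rho$. Let $G$ be a large power of two, and let $Q$ be the Kronecker product of $\log_2G$ copies of $\frac12\mathbf 1\mathbf 1^\top-I_4$. This matrix is symmetric and orthogonal, has entries $\pm1/G$, and fixes the vector $\mathbf 1$.

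Let $D_*$ be diagonal of order $G^2$ with one entry equal to $\kappa$. Its other entries are divided as evenly as possible among the values $\mu_i=1+(i-1)/(2m)$, $1\le i\le2m+1$. For $d\ge2$ and $\varsigma>0$ consider

$$A=I_d\otimes QD_*Q,\qquad x_0=0,\qquad x^*=\varsigma\mathbf 1. \tag{17}$$

Let $P_0$ be the spectral projector of $\kappa$ and $P_i$ that of $\mu_i$. Each $P_i$ has a constant diagonal $\pi_i$, and $\|P_ix^*\|^2=\pi_i\|x^*\|^2$. Moreover, $\pi_0=G^{-2}$ and $\pi_i\ge1/(4m+2)$ for $i\ge1$.

Put $\sigma=G\kappa^{-p/2}$. We call step $k$ *regular* if, with $R=R_\rho(g_{\max\{0,k-m\}})$,

$$\tfrac12\Big(\frac\kappa R-1\Big)\le\frac\kappa{\alpha_k}-1\le\frac\kappa R-1, \tag{18}$$

and, for every $i\ge0$,

$$\tfrac12E_i\le\|P_ig_{k+1}\|^2\le2E_i,\qquad E_i=\|P_i\bar g_{k+1}\|^2+\pi_i\sigma^2\|\bar g_{k+1}\|^2. \tag{19}$$

**Lemma 5.1.** *There is a value of $G$, depending only on $m$, such that the following holds for all sufficiently large $\kappa$, uniformly in $d$ and $\varsigma$. If steps $0,\dots,k-1$ are regular, then*

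$$\|g_k\|\ge c\,2^{k/(4m+2)}\|x^*\|. \tag{20}$$

**Proof.** A finite sequence of regular steps can always be continued by regular steps, so assume that all steps are regular. The constants in $\asymp$ and $\lesssim$ depend only on $m$. We take $G$ large, and then $\kappa$ large in terms of $G$.

Define

$$a_k=\|(I-P_0)g_k\|,\qquad h_k=\|P_0g_k\|,\qquad r_k=\kappa^{\rho/2}h_k/a_k,\qquad r_*=\kappa^{\rho-m-1/2}.$$

Note that $r_*\le\kappa^{-1/2}$. Bars denote the same quantities for $\bar g_k$, and $r_l=r_0$ for $l<0$. Let $\Theta_k$ be the ratio of the largest to the smallest of the numbers $\|P_ig_k\|^2/\pi_i$, $i\ge1$.

From (2), $\kappa/R_\rho(g_k)-1\asymp\kappa/(1+\kappa r_k^2)$. Also $1\le\alpha_k\le\kappa$. Hence (18) and (19) give

$$\bar h_{k+1}\asymp\min\{\kappa,r_{k-m}^{-2}\}h_k,\qquad \bar a_{k+1}\le a_k, \tag{21}$$

$$h_k\asymp\bar h_k+\kappa^{-p/2}\bar a_k,\qquad a_k\asymp\bar a_k+\sigma\bar h_k. \tag{22}$$

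Call step $k$ *short* if $r_{k-m}\ge1$. For such a step $\alpha_k\ge\kappa/3$, so $\frac12\le1-\mu_i/\alpha_k\le1$. It follows that

$$\bar a_{k+1}\asymp a_k,\qquad \bar r_{k+1}\asymp r_kr_{k-m}^{-2},\qquad \Theta_{k+1}\le16\Theta_k. \tag{23}$$

If $\bar r_k\le1$, then (19) gives $\frac12\bar a_k^2\le a_k^2\le3\bar a_k^2$ and $r_*^2/6\le r_k^2\le4\bar r_k^2+8r_*^2$. In particular,

$$r_*/4\le r_k\le4\max\{\bar r_k,r_*\}. \tag{24}$$

We call $k$ a *base index* if

$$r_l\le4\kappa^{-1/2}\ \ (k-m\le l\le k),\qquad r_*/4\le r_k\le4r_*,\qquad \Theta_k\le16^{2m+2}.$$

These conditions have fixed constants, so the implied constants below do not accumulate from one base index to the next.

*Step 1: the first base index.* We have $\Theta_0=4$, $a_0\asymp\|x^*\|$ and $r_0\gtrsim\kappa/G$. Steps $0,\dots,m$ are therefore short. By (23) and (24), $\bar r_l\le\kappa^{-1/2}$ for $1\le l\le m+1$, and

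$$\bar r_{m+1}\lesssim(G/\kappa)^{2m+1}+(G/\kappa)^2r_*.$$

So $m+1$ is a base index, and $a_l\asymp a_0$ up to that index.

*Step 2: growth.* Renumber a base index as $0$ and write $a=a_0$. We claim that

$$h_l\asymp\kappa^{l-p/2}a\quad(0\le l\le p),\qquad a_l\asymp a\quad(0\le l<p). \tag{25}$$

There are at most $2m$ numbers $\alpha_0,\dots,\alpha_{p-2}$, so some $\mu_i$ is at distance at least $1/(4m)$ from all of them. For this $i$, each of these steps has $|1-\mu_i/\alpha_l|\ge1/(16m)$. The bound on $\Theta_0$ and (19) then give $a_l\gtrsim a$ for $l<p$.

The claim holds for $l=0$. Suppose that it holds up to some $l<p$. Then $r_{l-m}\lesssim\kappa^{-1/2}$. For $l\le m$ this follows from the definition of a base index, and for $l>m$ from $\kappa^{p-1-m}r_*=\kappa^{-1/2}$. By (21) and (22),

$$h_{l+1}\asymp\bar h_{l+1}\asymp\kappa^{l+1-p/2}a,\qquad \sigma\bar h_{l+1}\asymp G\kappa^{l+1-p}a.$$

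If $l+1<p$, this gives $a_{l+1}\lesssim a$, which proves (25).

For $l+1=p$ it gives $a_p\asymp Ga$. At this step the second term of $E_i$ exceeds the first for every $i\ge1$, since $G$ is large. Hence $\Theta_p\le8$. We have also shown that

$$r_{p-m+i}\asymp\kappa^{i+1/2}\quad(0\le i<m),\qquad r_p\asymp\kappa^{m+1/2}/G. \tag{26}$$

*Step 3: return to a base index.* Let $e=\lfloor\sqrt m\rfloor$ and $\ell=p+e+m+1\le4m+2$. Induction with (22), (23) and (26) gives

$$a_{p+i}\asymp Ga,\qquad r_{p+i}\asymp\kappa^{m+1/2-i^2}/G\qquad(0\le i\le e).$$

The second terms in (22) do not affect these orders, because $r_*\le\bar r_{p+i}\lesssim\kappa^{m-1/2}/G$ for $1\le i\le e$. Thus $r_l\gtrsim\kappa^{1/2}/G$ for $p-m\le l\le p+e$. Steps $p,\dots,\ell-1$ are therefore short, and

$$\bar r_{l+1}\lesssim(G^2/\kappa)\,r_l\qquad(p\le l<\ell). \tag{27}$$

Next, $\bar r_{p+e+1}\lesssim\kappa^{-1/2}/G$. If $e<m$, this follows from $(e+1)^2\ge m+1$. Otherwise $e=m=1$ and $\bar r_{p+2}\asymp G\kappa^{-5/2}$. By (24) and (27), we conclude that $r_l\le4\kappa^{-1/2}$ and $a_l\asymp Ga$ for $\ell-m\le l\le\ell$.

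In all cases $r_{p+m}\lesssim\kappa^{1/2}$. Step $p+m$ uses $r_p$, so

$$\bar r_{p+m+1}\lesssim G^2\kappa^{-2m-1/2}\le(G^2/\kappa)r_*.$$

By (24) and (27), $r_*/4\le r_l\le4r_*$ for $p+m+1\le l\le\ell$. Finally, $\Theta_\ell\le8\cdot16^{2m+1}$.

Hence $\ell$ is a base index. Moreover, $a_\ell\ge2a$ for large $G$, and $a_l\gtrsim a$ for $0\le l\le\ell$. Repeating Steps 2 and 3 proves (20). □

**Theorem 5.2.** *Fix $m\ge1$ and $\rho\in\{0,1\}$, and take $G$ from Lemma 5.1. Let $\kappa$ be sufficiently large and put $u=2G\kappa^{-p/2}$. Apply the step size (3), evaluated exactly, to problem (17).*

*(a) For $d=2$ there are unbiased errors of level $u$ for which (20) holds for every $k$, with certainty.*

*(b) Suppose that the only errors occur when the gradient is stored, and that each entry of $\bar g_{k+1}$ is multiplied by $1+\delta$. Let the variables $\delta$ be independent and uniform on $[-\sqrt3\sigma,\sqrt3\sigma]$. These errors are unbiased of level $u$. For every $K$, the probability that (20) holds for all $k\le K$ tends to one as $d\to\infty$.*

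*(c) For $(m,\rho)=(1,0)$, both statements remain true for ODH2, for those $k$ such that $\|y_j\|^2\le\theta$ for all $j<k$. In case (a), some $\|y_j\|^2$ therefore exceeds $\theta$, however small $\|x_0-x^*\|$ is.*

**Proof.** The step size (3) satisfies (18). By (4), so does ODH2 while $\|y_{k-1}\|^2\le\theta$. Indeed, the weight of $1/R_0$ is then at least $\frac12$, and $1/\kappa\le1/R_1\le1/R_0$.

Since $\|\bar g_{k+1}\|\le\kappa\|s_k\|$, every error with $\|\eta_k\|\le2\sigma\|\bar g_{k+1}\|$ has level $u$. We take $\xi_k=0$. It remains to verify (19).

For (a), each eigenspace has dimension at least two. Choose $v_i$ in the range of $P_i$, orthogonal to $\bar g_{k+1}$, with $\|v_i\|^2=\pi_i\sigma^2\|\bar g_{k+1}\|^2$. Let $\eta_k=\pm\sum_iv_i$ with a fair random sign. Then $\|P_ig_{k+1}\|^2=E_i$.

For (b), we may rescale so that $\varsigma=1$. Given the history, $\|P_ig_{k+1}\|^2$ has mean $E_i$, because $P_i$ has constant diagonal $\pi_i$. It is a sum of $d$ independent terms, one for each block of $A$. A step multiplies the norm of each block by at most $2\kappa$, so for $k<K$ these terms are bounded independently of $d$.

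Suppose that the earlier steps are regular. Applying Lemma 5.1 to a continuation with $\|P_ig_{k+1}\|^2=E_i$ gives $(1+\sigma^2)\|\bar g_{k+1}\|^2\ge c^2dG^2$. Thus $E_i/d$ is bounded below independently of $d$. By Hoeffding's inequality, (19) fails with a probability that tends to zero uniformly as $d\to\infty$. A union bound over $i$ and $k<K$ proves (b).

The last assertion of (c) follows from (20) and $\|y_k\|\ge\|g_k\|/\kappa$. □

**Remark 1.** In case (a) the iterates are unbounded too, since $\|s_k\|\ge\|g_k\|/\kappa$. The dimension does not depend on $\kappa$, and $J\le5$. So the exponent is sharp in both Theorem 4.2(a) and Theorem 4.4.

**Remark 2.** For BB1 the example has $u\kappa=2G\kappa^{-1/2}$, which tends to zero. On the same problem, and under any unbiased errors of the same level, BB2 and the adaptive rules of Theorem 4.6 converge. So does ODH1, with probability tending to one as $\varsigma\to0$.

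## 6. Conclusions.

We have determined the order of the largest error level that gradient methods with delayed step sizes tolerate on strictly convex quadratics, when the gradient is updated recursively. It is $\kappa^{-(m+1/2)}$ for steepest descent steps with delay $m$, and $\kappa^{-m}$ for minimal gradient steps. This holds uniformly in the dimension for unbiased errors, and with a dimension-dependent constant for arbitrary errors. The result separates step sizes that share the same convergence theorem in exact arithmetic, namely BB1 from BB2 and, near the solution, ODH2 from ODH1.

The constants were not optimized and no numerical experiments are reported. For arbitrary errors, the best exponent that is uniform in the dimension lies between $p/2$ and $(p+1)/2$, and we do not know its value. Implementations that recompute $Ax_k-b$ at each iteration require a separate analysis.
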